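# Representation Power of Graph Neural Networks: A Constant Number of Random Bits per Node Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard Graph Neural Network (GNN) with white input, followed by an expectation, is permutation equivariant and can separate any two graphs with different eigenvalues. The known guarantees that cover all graphs use the input to identify the nodes, which takes $\Omega(\log N)$ bits per node on graphs with $N$ nodes. We show that neither the spectral assumption nor identification is needed. With an absolute constant number of random bits per node, the expected output of a standard GNN can represent exactly any equivariant function on connected graphs with at most $N$ nodes. In particular, it can separate all nonisomorphic graphs. The constant is large, so we also give a construction with $\log_2\log_2N+O(1)$ bits, for which six bits cover all graphs with fewer than $2^{31}$ nodes. The proofs combine a triangularity argument for Weisfeiler-Leman colors with a delocalization bound for eigenvectors.

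## 1 Introduction

GNNs process graphs by alternating graph filters and pointwise nonlinearities. With a constant input, their separation power is that of the Weisfeiler-Leman (WL) algorithm (Xu et al., 2019; Morris et al., 2019). Kanatsoulis and Ribeiro (2022) showed that this limit belongs to the input. They fed a graph filter with white noise and measured the variance of its output. Their main theorem states that the resulting equivariant features can separate any two graphs with different spectra.

Cospectral graphs, such as strongly regular graphs with equal parameters, are outside that theorem. They can be separated by inputs rich enough to name every node, but the alphabet of such inputs grows with the graph. This leads to the following question.

**Problem definition:** *Is there one finite input alphabet for which the expected output of a standard GNN can separate every pair of nonisomorphic graphs, whatever their size?*

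We prove that there is. Our contributions are the following.

- **(C1)** We determine all functions that standard GNNs represent in expectation, for every independent white input with at least $q_0$ values, where $q_0$ is an absolute constant. No assumption on the graphs is made.
- **(C2)** We show that $2\lfloor\log_2N\rfloor+3$ values also suffice on graphs with at most $N$ nodes.
- **(C3)** We show that both bounds are beyond the reach of identification, since a single draw needs $\Omega(N^{1/3})$ values to identify some graphs.

**Related work:** Higher moments of random inputs count cycles, cliques and connected components (Kanatsoulis and Ribeiro, 2024). Related constructions give positional encodings (Kanatsoulis et al., 2025) and diagonals of graph filters (Peltonen et al., 2026). Among deterministic methods, no fixed level of the $k$-WL hierarchy separates all graphs (Cai et al., 1992). Universality is known for GNNs with identifiers or continuous random features (Murphy et al., 2019; Dasoulas et al., 2020; Abboud et al., 2021; Gonon et al., 2026), and with individualization schemes (Franks et al., 2021; Pellizzoni et al., 2024). These results rest on inputs that tell the nodes apart. For Gaussian inputs, separation of all graphs already follows from this line of work. The new content of our theorem is the size of the alphabet.

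**GNNs with finite random inputs:** The closest work is Nerem et al. (2026), which studies expressivity in terms of the number $q$ of input values and the number of draws. They show that, for each $k$, two values separate *some* pair that $k$-WL does not. They quantize the input of uniformly Lipschitz GNNs, with an alphabet that depends on the network and the accuracy. They also prove that, for a fixed number of draws, separation power increases strictly with $q$. We show that for exact expectations the hierarchy collapses at a finite level, where *every* pair is separated.

## 2 On the expressive power of GNNs with finite-valued inputs

Graphs are finite and simple, and $S$ is the adjacency matrix. A GNN $\phi(x;G,\mathcal H)$ with parameters $\mathcal H$ is a composition of modules

$$Y=\sigma\Big(\sum_k S^kXH_k+\mathbf 1b^T\Big),\tag{1}$$

followed by a linear layer. The sum is finite, $\sigma$ is the ReLU and $b$ is a bias. There is no global readout.

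The entries of the input $x$ are independent with a common law $\mu$ of mean zero and variance one. We say that $\mu$ has *at least $q$ values* if its support has at least $q$ points. The representation of $G$ is

$$y=\mathbb E\,[\phi(x;G,\mathcal H)].\tag{2}$$

Let $G_v$ be the connected component of node $v$, rooted at $v$. The entry $y_v$ depends only on the isomorphism class of $G_v$. Our main theorem says that this is the only restriction. Let $\mathcal R_N$ be the set of isomorphism classes of rooted connected graphs with at most $N$ nodes, and put

$$q_0=6\cdot21^{330}+1<2^{1500},\qquad q(N)=\min\{q_0,\ 2\lfloor\log_2N\rfloor+3\}.$$

**Theorem 2.1.** *Let $\mu$ have at least $q(N)$ values. For every $f:\mathcal R_N\to\mathbb R$ there is a GNN such that $y_v=f(G_v)$ for all graphs $G$ with at most $N$ nodes and all nodes $v$.*

**Corollary 2.2.** *Under the same hypothesis, there is one GNN for which two graphs with at most $N$ nodes have the same value of $\mathbf 1^Ty$ if and only if they are isomorphic.*

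To obtain the corollary, choose the values of $f$ linearly independent over $\mathbb Q$. Then $\mathbf 1^Ty$ determines the number of nodes of each rooted type, and hence the components of $G$.

A linear combination of $r$ independent signs can take $2^r$ values. Both statements therefore hold for an input of $\lceil\log_2q(N)\rceil\le1500$ random signs per node. Six signs suffice when $N<2^{31}$.

**Remark 2.3.** The theorem concerns representation. The network depends on $N$ and $\mu$ and may be very large. Estimating (2) can also be costly, and this is unavoidable: with $q$ uniform values, some pairs of graphs require $\exp(\Omega(N/q^{10}))$ draws (Nerem et al., 2026).

## 3 Limitations of a single draw

The usual universality proof finds an input under which the WL colors determine the graph. With a small alphabet, such an input need not exist. The following example is a covering argument in the style of Angluin (1980).

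Take $k$ disjoint triangles and add a node adjacent to all of them. If $k>q^3$, every input with $q$ values puts the same pattern $a,b,c$ on two triangles. Replace these two by a hexagon with the pattern $a,b,c,a,b,c$. The new graph is not isomorphic to the old one, yet every node keeps its WL color, and therefore its output under every GNN.

Thus no draw identifies this graph unless $q\ge((N-1)/3)^{1/3}$. A proof of Theorem 2.1 must use the distribution of the colors.

## 4 Averaging over the input

We allow an input to be ambiguous, provided that all ambiguities point in one direction.

**Definition 4.1.** An alphabet *admits witnesses* on $\mathcal R_N$ if there are a linear order $\preceq$ on $\mathcal R_N$ and, for each $R\in\mathcal R_N$, a signal $x_R$ over the alphabet with the following property. If some signal gives the root of $\hat R\in\mathcal R_N$ the same WL color, in every round, as $x_R$ gives the root of $R$, then $\hat R\succeq R$.

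**Proposition 4.2.** *If an alphabet of $q$ letters admits witnesses on $\mathcal R_N$, then the conclusion of Theorem 2.1 holds for every $\mu$ with at least $q$ values.*

The reason is that the probabilities of observing the witness colors form an invertible triangular matrix. This use of triangularity follows Lovász (1967). The proof is in Appendix B.

## 5 The marking scheme

**Theorem 5.1.** *An alphabet of $2\lfloor\log_2N\rfloor+3$ letters admits witnesses on $\mathcal R_N$.*

We mark one node, run WL, complement the dense blocks between color classes, and recurse on the components. A mark certifies that a competing component is at least as large, and the order ranks larger components higher. A halving argument allows the marks to be reused.

Complementing blocks is a known tool (Kiefer et al., 2015; Grohe and Neuen, 2019). The halving is in the spirit of Zemlyachenko's degree reduction (Zemlyachenko et al., 1985). The proof is in Appendix C.

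## 6 Designing witnesses over a fixed alphabet

The marking scheme spends new letters on each scale. To use the same letters at all scales, we store information in the *sums* of the signal over color classes.

Let $W$ be an eigenspace of a suitable graph operator, and refine the classes until all vectors of $W$ are constant on them. The projection of the signal onto $W$ then depends only on the new class sums. Later stages can choose the signal freely inside the classes without changing this projection.

We show that $W$ can be chosen with delocalized vectors. A constant number of randomly chosen sums per class then forces the refinement.

**Theorem 6.1.** *An alphabet of $q_0$ letters admits witnesses on $\mathcal R_N$ for every $N$.*

The proof is in Appendices D and E. Theorem 2.1 follows from Proposition 4.2 and Theorems 5.1 and 6.1.

## 7 Conclusion

Standard GNNs reach their full representation power in expectation with a bounded number of random bits per node. This removes the eigenvalue assumption of Kanatsoulis and Ribeiro (2022) and keeps equivariance, without node identifiers. We have not optimized $q_0$. One input value gives only the power of WL, and we leave open whether two values always suffice.

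## References

- Abboud, R., Ceylan, İ. İ., Grohe, M., and Lukasiewicz, T. The surprising power of graph neural networks with random node initialization. IJCAI, 2021.
- Angluin, D. Local and global properties in networks of processors. STOC, 1980.
- Cai, J.-Y., Fürer, M., and Immerman, N. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
- Dasoulas, G., Dos Santos, L., Scaman, K., and Virmaux, A. Coloring graph neural networks for node disambiguation. IJCAI, 2020.
- Erdős, P. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.*, 1945.
- Fiedler, M. A property of eigenvectors of nonnegative symmetric matrices and its application to graph theory. *Czechoslovak Math. J.*, 1975.
- Franks, B. J., Anders, M., Kloft, M., and Schweitzer, P. A systematic approach to random data augmentation on graph neural networks. arXiv:2112.04314, 2021.
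- Gonon, L., Meyer-Brandis, T., and Weber, N. Universality and approximation rates of graph neural networks with random features. arXiv:2607.26699, 2026.
- Grohe, M. and Neuen, D. Canonisation and definability for graphs of bounded rank width. LICS, 2019.
- Kanatsoulis, C. I. and Ribeiro, A. Representation power of graph neural networks: Improved expressivity via algebraic analysis. arXiv:2205.09801, 2022.
- Kanatsoulis, C. I. and Ribeiro, A. Counting graph substructures with graph neural networks. ICLR, 2024.
- Kanatsoulis, C. I., Choi, E., Jegelka, S., Leskovec, J., and Ribeiro, A. Learning efficient positional encodings with graph neural networks. ICLR, 2025.
- Kiefer, S., Schweitzer, P., and Selman, E. Graphs identified by logics with counting. MFCS, 2015.
- Lovász, L. Operations with structures. *Acta Math. Acad. Sci. Hungar.*, 1967.
- Morris, C., et al. Weisfeiler and Leman go neural: Higher-order graph neural networks. AAAI, 2019.
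- Murphy, R., Srinivasan, B., Rao, V., and Ribeiro, B. Relational pooling for graph representations. ICML, 2019.
- Nerem, R. R., Black, M., Vasileiou, A., Morris, C., and Wang, Y. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.
- Nilli, A. On the second eigenvalue of a graph. *Discrete Math.*, 1991.
- Pellizzoni, P., Schulz, T. H., Chen, D., and Borgwardt, K. On the expressivity and sample complexity of node-individualized graph neural networks. NeurIPS, 2024.
- Peltonen, S., Bilgi, H. Ç., and Atasu, K. Random probing for structural self-interactions in graph neural networks. arXiv:2610.18164, 2026.
- Xu, K., Hu, W., Leskovec, J., and Jegelka, S. How powerful are graph neural networks? ICLR, 2019.
- Zemlyachenko, V. N., Korneenko, N. M., and Tyshkevich, R. I. Graph isomorphism problem. *J. Soviet Math.*, 1985.

## Appendix A. Preliminaries

### A.1 Equitable partitions

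A partition of the nodes is *equitable* if, for any classes $Y,Y'$, all nodes of $Y$ have the same number $d(Y,Y')$ of neighbors in $Y'$. Call a function *measurable* if it is constant on classes, and a set measurable if its indicator is. Equitability means that $S$ preserves measurable functions. Every partition has a unique coarsest equitable refinement, which WL computes.

Let $\omega=e^{i\pi/3}$, and let $\Omega$ be the set of sixth roots of unity.

**Lemma A.1.** *Let $K,K'$ be components of a graph that meet a common class of an equitable partition. There is $\rho>0$ with $|K'\cap Y|=\rho|K\cap Y|$ for all classes $Y$. Moreover, $\rho$ is an integer in each of the following cases:*

1. *$K$ meets some class in exactly one node.*
2. *For some measurable set $C$, the sum over $K\cap C$ of a measurable $\Omega$-valued function lies in $\Omega$.*

*Proof:* A component that meets $Y$ also meets every $Y'$ with $d(Y,Y')>0$. So $K$ and $K'$ meet the same classes, and these classes are connected through such pairs. Counting edges gives $|K\cap Y|\,d(Y,Y')=|K\cap Y'|\,d(Y',Y)$, and likewise for $K'$. Hence the ratio is the same for all these classes.

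Case 1 is immediate. In case 2, if the sum over $K\cap C$ is $\zeta\in\Omega$, then the sum over $K'\cap C$ is $\rho\zeta\in\mathbb Z[\omega]$. Thus $\rho\in\mathbb Z[\omega]\cap\mathbb R=\mathbb Z$. ∎

### A.2 Partitioned graphs

A *partitioned graph* $\Gamma$ is a graph $G$ on a set $V$ of $n$ nodes, with a labeling whose level sets, the *cells*, form an equitable partition. Labels are words of positive integers, ordered lexicographically. Isomorphisms preserve labels, and families of partitioned graphs are taken up to isomorphism.

The *parameters* of $\Gamma$ are its labels, its cell sizes and the numbers $d(C,C')$. Only finitely many partitioned graphs have given parameters. Each component of $\Gamma$ is a partitioned graph with the inherited labels.

A *block* is the set of edges between two cells, or inside one cell. We call $\Gamma$ *reduced* if $d(C,C')\le|C'|/2$ for all cells $C,C'$. This condition is symmetric in $C$ and $C'$. Complementing the blocks that violate it, without creating loops, gives a reduced graph $\operatorname{red}\Gamma$ and increases no $d(C,C')$. For fixed parameters, the map $\Gamma\mapsto\operatorname{red}\Gamma$ is injective and its images have equal parameters. In a reduced graph, a singleton cell is an isolated node.

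Let $\mathcal F$ be a set of functions on $V$. Take the coarsest equitable partition on whose classes the labels and all members of $\mathcal F$ are constant. An *$\mathcal F$-refinement* of $\Gamma$ has these classes as its cells, labeled by appending a letter from $\{1,\dots,n\}$ to the old labels. There are finitely many $\mathcal F$-refinements, and each determines $\Gamma$.

**Ordering convention.** Fix a linear order on all parameter sets in which fewer nodes come first. Graphs with different parameters are always compared by this order.

### A.3 Matches and guards

A *link* between partitioned graphs with signals $(\Gamma,x)$ and $(\hat\Gamma,\hat x)$ is an equitable partition of $G\sqcup\hat G$ for which the labels and signals are measurable and some class meets both graphs. It is a *match* if every class has equally many nodes in the two graphs.

Matched graphs have equal parameters. A match defines a bijection $T$ from the measurable functions on $V$ to those on $\hat V$, by copying the value on each class. It preserves cell sums and satisfies $TS=\hat ST$.

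**Lemma A.2.** *Let $P$ be a match between $(\Gamma,x)$ and $(\hat\Gamma,\hat x)$.*

1. *$P$ is also a match between the reduced graphs.*
2. *If all members of $\mathcal F$ are measurable, then $P$ matches each $\mathcal F$-refinement of $\Gamma$ with a $T\mathcal F$-refinement of $\hat\Gamma$.*

*Proof:* Complementing a block replaces $d(Y,Y')$, for classes in its cells, by $|Y'\cap V|-d(Y,Y')-[Y=Y']$. This number is the same in both graphs, which proves part 1.

For part 2, the restrictions of $P$ to $V$ and $\hat V$ are equitable, so the two coarsest partitions consist of measurable sets. The map $T$ induces a bijection between partitions into measurable sets that preserves equitability and refinement. It therefore sends one coarsest partition to the other. Copy the labels along it. ∎

Given a linearly ordered family containing $\Gamma$, a signal $x$ *guards* $\Gamma$ if $\hat\Gamma\succeq\Gamma$ for every member $\hat\Gamma$ that, with some signal, matches $(\Gamma,x)$. A signal on a connected graph is *primitive* if the ratio $\rho$ of Lemma A.1 is an integer for every link to a connected graph.

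**Lemma A.3.** *Let $\mathcal K$ be a finite ordered family of connected partitioned graphs. Let $\Phi(\Gamma)$ be the sum, over all nodes $v$, of the position in $\mathcal K$ of the component of $v$. Suppose that all components of $\Gamma$ and $\hat\Gamma$ lie in $\mathcal K$, and that $x$ is primitive and guarding on each component of $\Gamma$. If $(\hat\Gamma,\hat x)$ matches $(\Gamma,x)$, then $\Phi(\hat\Gamma)>\Phi(\Gamma)$ or $\hat\Gamma\cong\Gamma$.*

*Proof:* Choose a bijection $v\mapsto\hat v$ that preserves classes. The components $K$ of $v$ and $\hat K$ of $\hat v$ are linked, with an integer ratio $\rho$. If $\rho>1$, then $\hat K$ has more nodes. If $\rho=1$, the link is a match. In both cases $\hat K\succeq K$.

Summing gives $\Phi(\hat\Gamma)\ge\Phi(\Gamma)$. Equality forces $\hat K\cong K$ for all $v$. The two graphs then have equally many components of each type. ∎

**Lemma A.4.** *Suppose that, for each parameter set with at most $N$ nodes, the connected partitioned graphs can be ordered so that each has a guarding signal over an alphabet $\mathcal A$. Then $\mathcal A$ with one new letter $*$ admits witnesses on $\mathcal R_N$.*

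*Proof:* Let $R$ have $n$ nodes and root $v$. Take the coarsest equitable partition in which $\{v\}$ is a class. Among its labelings by $\{1,\dots,n\}$ that give $v$ the label $1$, let $\Gamma_R$ be the largest. Since $\Gamma_R$ determines $R$, this orders $\mathcal R_N$. Let $x$ guard $\Gamma_R$, and obtain $x_R$ by replacing $x(v)$ with $*$.

Suppose that the root $\hat v$ of $\hat R$ receives the same WL color as $v$. The stable colors form an equitable partition of the disjoint union, and the class of $v$ meets $V$ only in $v$. By Lemma A.1, $\rho$ is an integer. If $\rho>1$, then $\hat R$ has more nodes, so $\hat R\succ R$.

If $\rho=1$, all classes are balanced and $T\mathbf 1_v=\mathbf 1_{\hat v}$. As in the proof of Lemma A.2, the cells of $\Gamma_R$ transfer to one of the labelings $\hat\Gamma$ considered for $\hat R$. Replacing $*$ by $x(v)$ at both roots gives a match with $(\Gamma_R,x)$. Hence $\Gamma_{\hat R}\succeq\hat\Gamma\succeq\Gamma_R$. ∎

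## Appendix B. Proof of Proposition 4.2

Name the letters $1,\dots,q$. On two graphs with at most $N$ nodes each, WL colors that agree after $2N$ rounds agree in all rounds.

We first simulate WL, as in Morris et al. (2019). Each round has finitely many possible colors, which we encode by one-hot vectors. The next color of a node is given by the integer vector $z$ that consists of its own code and the sum of its neighbors' codes. The indicator of $z=z_0$ is $\sigma(1-\|z-z_0\|_1)$, which modules (1) compute. The same formula encodes the initial letters.

Thus, for each $R$, there is a GNN $\iota_R$ with outputs in $[0,1]$ on all real inputs and with the following property. If the component of $v$ carries letters, then $\iota_R$ is $1$ at $v$ when $v$ has the root color of $(R,x_R)$, and $0$ otherwise.

Choose distinct support points $a_1,\dots,a_q$ of $\mu$, and $\delta>0$ such that the intervals $I_i=[a_i-2\delta,a_i+2\delta]$ are disjoint. Choose continuous piecewise linear functions $\kappa$ and $\beta\ge0$ such that:

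- $\kappa=i$ on $I_i$;
- $\beta=0$ within distance $\delta$ of each $a_i$, and $\beta=1$ outside $\bigcup_iI_i$.

Applying these functions entrywise, define the GNN

$$\psi_R(x)=\sigma\big(\iota_R(\kappa(x))-(I+S)^{N-1}\beta(x)\big).$$

Let $\Psi(\hat R,R)$ be its expected output at the root of $\hat R$.

On a connected graph, all entries of $(I+S)^{N-1}$ are at least $1$. A positive output therefore forces every input entry into $\bigcup_iI_i$, and forces the root to have the witness color. So $\Psi(\hat R,R)=0$ unless $\hat R\succeq R$.

On $R$ itself, with positive probability each $x_u$ is within $\delta$ of $a_{x_R(u)}$, and then the output is $1$. So $\Psi(R,R)>0$.

Hence $\Psi$ is invertible. With $c=\Psi^{-1}f$, the GNN $\sum_Rc_R\psi_R$ has expected output $f(G_v)$ at every node $v$. ∎

## Appendix C. Proof of Theorem 5.1

Let $C$ be a cell of a connected partitioned graph with $n\ge2$. Put $\Delta(C)=\max_{C'}d(C',C)\ge1$ and

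$$a(C)=1+\lfloor\log_2|C|\rfloor+\lfloor\log_2\Delta(C)\rfloor.$$

**Lemma C.1.** *Fix parameters with $n\ge2$ and a distinguished label, with cell $C_0$. The connected graphs with these parameters can be ordered so that each has a guarding signal $x$, with nonnegative integer values, of the following form. One node $v\in C_0$ has $x(v)=a(C_0)$, and every other node $u$, in a cell $C$, has $x(u)<a(C)$.*

In any link, $v$ is the only node of $V$ in its class. Such a signal is therefore primitive.

*Proof:* We use induction on $n$. Call the $\{\mathbf 1_v\}$-refinements of $\Gamma$, for $v\in C_0$, its *candidates*. Let $\Gamma'$ be a candidate, and let $K$ be a component of $\operatorname{red}\Gamma'$ with at least two nodes. Since $v$ is isolated in $\operatorname{red}\Gamma'$, we have $K\ne V$.

For a cell $Y$ of $K$ inside a cell $C$ of $\Gamma$, computing $\Delta(Y)$ and $a(Y)$ in $K$ gives

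$$|Y|\le|C|,\qquad\Delta(Y)\le\min\{\Delta(C),|C|/2\}.\tag{3}$$

In particular $a(Y)\le a(C)$.

This inequality is strict for some $Y$. Indeed, $G$ is connected, so it has an edge $uu'$ with $u\in K$ and $u'\notin K$. Let $Y$ be the cell of $u$ in $K$. The block of $uu'$ was complemented, and afterwards $u'$ has no neighbor in $Y$. So $u'$ is adjacent in $G$ to all of $Y$, and $|Y|\le\Delta(C)$. Together with $\Delta(Y)\le|C|/2$, this gives $a(Y)\le a(C)-1$.

Distinguish the first cell of $K$ for which the inequality is strict. As the parameters of $\Gamma$ are fixed, this choice depends only on the parameters of $K$.

Let $\mathcal K$ consist of all components of reduced candidates, over all $\Gamma$ with the given parameters. Order it by the convention and the induction hypothesis. Order candidates with equal parameters by $\Phi(\operatorname{red}\Gamma')$, breaking ties arbitrarily. Finally, order the graphs $\Gamma$ by their largest candidate $\Gamma^+$.

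Let $v$ be the node that defines $\Gamma^+$, and put $x(v)=a(C_0)$. Put $x=0$ on the other isolated nodes of $\operatorname{red}\Gamma^+$, and use the inductive signals on the remaining components. The inequalities above show that $x$ has the required form.

Suppose that a connected $\hat\Gamma$ matches $(\Gamma,x)$. Then $\mathbf 1_v$ is measurable and transfers to the indicator of a node of the distinguished cell. By Lemma A.2, $\Gamma^+$ matches a candidate $\hat\Gamma'$ of $\hat\Gamma$, and their reduced graphs match too. Lemma A.3 gives $\hat\Gamma'\succeq\Gamma^+$. Hence $\hat\Gamma^+\succeq\Gamma^+$. ∎

These signals take values in $\{0,\dots,2\lfloor\log_2N\rfloor+1\}$, and a one-node graph is guarded by any signal. Lemma A.4 now proves Theorem 5.1. ∎

## Appendix D. Random sums and delocalized subspaces

The *spread* of a function on a set is the least number of its values that must be changed to make it constant there.

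### D.1 Splitting a sum

Every $\zeta\in\Omega$ is a sum of $r$ elements of $\Omega$, for each $r\ge1$. This follows by iterating $\zeta=\zeta\omega+\zeta\bar\omega$. For integers we need a randomized version.

**Lemma D.1.** *Let a set $C$ be partitioned into nonempty sets $Y_1,\dots,Y_r$, and let $c$ be an integer with $|c|\le10\sqrt{|C|}$. There are random integers $c_i$, with $\sum_ic_i=c$ and $|c_i|\le10\sqrt{|Y_i|}$, that have the following property. If $w$ is constant on each $Y_i$ and has spread $t\ge1$ on $C$, then for every real $\xi$,*

$$\Pr\Big[\sum_iw(Y_i)c_i=\xi\Big]\le\min\{3/4,\ 2t^{-1/4}\}.$$

*Proof:* Write $n_i=|Y_i|$, with $n_1$ largest, and put $\lambda=\sum_{i\ge2}\sqrt{n_i}$. Give $Y_i$ an even number $s_i$ of *slots*, where

$$s_i=2\lfloor\sqrt{n_i}\rfloor\quad(i\ge2),\qquad s_1=\min\Big\{2\lfloor\sqrt{n_1}\rfloor,\ \sum_{i\ge2}s_i\Big\}.$$

We have $\sum_is_i\le4\lambda$ and $r\le\lambda+1$. By concavity, $\sqrt{|C|}\le\sqrt{n_1}+\lambda/2$. Therefore

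$$\sum_i\big(\lfloor10\sqrt{n_i}\rfloor-s_i\big)>10\sqrt{n_1}+5\lambda-1\ge|c|-1.$$

The summands are nonnegative integers. So there are integers $c_i^0$ with sum $c$ and $|c_i^0|\le10\sqrt{n_i}-s_i$.

Pair the slots by a uniformly random perfect matching. In each pair, independently and uniformly, give one slot $+1$ and the other $-1$. Let $c_i$ be $c_i^0$ plus the signs in the slots of $Y_i$. The sum and the bounds are as required.

View $w$ as a function on slots. For every real $\gamma$, at least $\sqrt t$ slots have $w\ne\gamma$. To see this, suppose first that $w(Y_1)=\gamma$ or $s_1=2\lfloor\sqrt{n_1}\rfloor$. The number of such slots is then at least $\sum_{w(Y_i)\ne\gamma}\sqrt{n_i}\ge\sqrt t$. In the remaining case it is at least $s_1\ge\lambda\ge\sqrt{|C|-n_1}\ge\sqrt t$.

Expose the matching one pair at a time, always starting from a remaining slot whose value is least frequent. During the first $k=\lceil\sqrt t/2\rceil$ steps, the remaining values are not all equal. So each of these steps gives a pair with different values with conditional probability at least $1/2$. The number $F$ of such pairs therefore stochastically dominates $\mathrm{Bin}(k,1/2)$.

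By Erdős (1945), a sum of $F$ nonzero reals with independent uniform signs takes any given value with probability at most $\binom F{\lfloor F/2\rfloor}2^{-F}$. This is at most $1/2$ when $F\ge1$, which gives the bound $3/4$. It is also at most $(F+1)^{-1/2}$, and

$$\mathbb E(F+1)^{-1/2}\le\big(\mathbb E(F+1)^{-1}\big)^{1/2}\le\sqrt{2/(k+1)}\le2t^{-1/4}.\qquad∎$$

### D.2 The subspace of a connected reduced graph

Let $\Gamma$ be connected and reduced with $n\ge2$. All its cells have at least two nodes. List its nonempty blocks in the lexicographic order of their labels, and let $G_j$ be the spanning subgraph formed by the first $j$ blocks.

A *$j$-part* of a cell $C$ is a nonempty intersection of $C$ with a component of $G_j$. It is *large* if it has at least $|C|^{1/8}$ nodes. No $0$-part is large, while each cell is a large part once all blocks are present.

Let $(j,C)$ be the lexicographically first pair for which $C$ has a large $j$-part. Let $h$ be the largest size of a $j$-part of $C$. We define a set $Z$ and a subspace $W\subseteq\mathbb R^Z$, and we write $M=|Z|$ and $m=M^{1/8}$. Functions and operators on $Z$ are extended by zero.

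**Split type: $h<|C|$.** Put $Z=C$. Let $W$ be spanned by the indicators of the $j$-parts $X_1,\dots,X_r$ of $C$ that have size $h$.

Suppose instead that $h=|C|$. Let block $j$ join the cells $C_1$ and $C_2$, possibly equal, and put $Z=C_1\cup C_2$. By minimality of $j$, the component of $G_j$ containing $C$ uses block $j$. By Lemma A.1, every component of $G_j$ that meets $Z$ also meets $C$. So $Z$ lies in one component of $G_j$.

Let $B$ be the adjacency matrix of block $j$, and let $d$ be its maximum degree. Call a function on $Z$ *centered* if it sums to zero on each cell.

**Dense type: $h=|C|$ and $d\ge m^2$.** Put $A=B$. Let $\theta$ be the eigenvalue of $A$ on centered functions that maximizes $(|\theta|,\theta)$ lexicographically.

**Sparse type: $h=|C|$ and $d<m^2$.** Let $\Pi$ average over the intersections of $Z$ with the components of $G_{j-1}$. Put $A=L_B+I_Z-\Pi$, where $L_B$ is the Laplacian of block $j$. Let $\theta$ be the least eigenvalue of $A$ on centered functions.

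In both of these types, $W$ is the space of centered $\theta$-eigenvectors of $A$.

These definitions use the following observation. The operator $A$ is built from $S$ and the coordinate projections onto cells by linear combinations, products and spectral projections. For $B$ and $L_B$ this is clear, since block degrees are parameters. For $\Pi$, take the projection onto the kernel of the Laplacian of $G_{j-1}$, compress it to $Z$, and take the projection onto the range of the result.

A spectral projection of a symmetric matrix is a polynomial in that matrix. Hence $A$ preserves the measurable functions of every equitable partition that refines the cells. In particular, it preserves the functions that are constant on cells, and by symmetry the centered ones. The same construction on a matched disjoint union gives

$$TA=\hat AT\tag{4}$$

whenever $\hat\Gamma$ has the same $j$, $C$ and $h$ as $\Gamma$.

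In all three types, $W$ contains a function that is not constant on some cell. So a $W$-refinement has more cells than $\Gamma$.

Define the *test vectors* as follows. In the split type they are $\mathbf 1_{X_i}-\mathbf 1_{X_k}$ for $i\ne k$. Otherwise they are the nonzero vectors $Q(\mathbf 1_u-\mathbf 1_{u'})$ for $u,u'\in Z$, where $Q$ is the orthogonal projection onto $W$. There are at most $M^2$ test vectors, and all lie in $W$.

**Lemma D.2.** *Every test vector has spread at least $\max\{1,m/7\}$ on some cell.*

*Proof:* In the split type, the spread on $C$ is at least $h\ge m$.

In the other types, let $0\ne w\in W$, and let $t$ be its largest spread on a cell. Since $w$ is centered, $t\ge1$. Subtract from $w$ a most frequent value on each cell. The result $z$ is nonzero. In each cell of $Z$ it has at most $t$ nonzero entries and at least one zero entry. Moreover,

$$(A-\theta I)z\ \text{ is constant on each cell.}\tag{5}$$

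Let $u$ maximize $|z|$.

*Dense type.* Choose $v$ with $d$ neighbors in block $j$, lying in a cell $C'$. Centering $B\mathbf 1_v$ gives a vector of squared norm $d(1-d/|C'|)\ge d/2$. Centering commutes with $B$, so $|\theta|\ge\sqrt{d/2}\ge m/\sqrt2$.

Take $u'$ in the cell of $u$ with $z(u')=0$. Rows $u$ and $u'$ of $B$ are $0/1$ vectors supported in one cell. By (5),

$$|\theta z(u)|=|(Bz)(u)-(Bz)(u')|\le t\,|z(u)|.$$

Hence $t\ge m/\sqrt2$.

*Sparse type.* We use a nodal argument with two separated functions, in the tradition of Fiedler (1975) and Nilli (1991). Suppose that $t<m/7$, so that $m>7$.

By minimality of $j$, each set over which $\Pi$ averages has fewer than $2m$ nodes. Thus $A$ is the Laplacian of a weighted graph on $Z$, formed by block $j$ and a clique on each such set. This graph is connected, because $Z$ lies in one component of $G_j$. It has:

- edge weights at least $1/(2m)$;
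- weighted degrees at most $2m^2$;
- closed neighborhoods of size at most $3m^2$.

Counting the edges of block $j$ shows that each cell of $Z$ has at least $M/(2m^2)=m^6/2$ nodes.

First, $A$ has at most one eigenvalue below $\theta$ on $\mathbb R^Z$, counted with multiplicity. It has none on centered functions, so this is clear if $C_1=C_2$. Otherwise, the function equal to $|C_2|$ on $C_1$ and $-|C_1|$ on $C_2$ is an eigenvector of $L_B$ with eigenvalue $d(C_1,C_2)+d(C_2,C_1)$. Since $I_Z-\Pi$ is positive semidefinite, one of the two remaining eigenvalues of $A$ is at least $d(C_1,C_2)+1$. On the other hand, $C_1$ contains nonadjacent nodes $v,v'$, and the Rayleigh quotient of $\mathbf 1_v-\mathbf 1_{v'}$ gives $\theta\le d(C_1,C_2)+1$.

Next, let $U$ be the support of $z$, so $|U|\le2t$. The vector in (5) has at most $6tm^2<m^6/2$ nonzero entries, and therefore vanishes. Thus $Az=\theta z$. A shortest path from $u$ to $Z\setminus U$ has at most $2t$ edges. Cauchy-Schwarz along it gives $z^TAz\ge z(u)^2/(4mt)$, while $\|z\|^2\le2tz(u)^2$. Hence

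$$\theta\ge\frac1{8mt^2}.$$

Consider the quadratic form $\mathcal E(g)=g^T(A-\theta I)g$. We have $\mathcal E(|z|)\le\mathcal E(z)=0$. Choose $u_0\notin U$ adjacent to $U$. Since $(A|z|)(u_0)<0$, the function $g_1=|z|+\varepsilon\mathbf 1_{u_0}$ has $\mathcal E(g_1)<0$ for small $\varepsilon>0$.

The closed neighborhood of $U\cup\{u_0\}$ has at most $9tm^2\le M/2$ nodes. Let $g_2$ be the indicator of its complement in $Z$. Then

$$\mathcal E(g_2)\le18tm^4-\frac{m^7}{16t^2}<0,$$

because $288t^3<m^3$.

The supports of $g_1$ and $g_2$ are disjoint and have no edge between them. So $\mathcal E$ is negative definite on their span, and $A$ has two eigenvalues below $\theta$. This is a contradiction. ∎

## Appendix E. Proof of Theorem 6.1

We use signals $x=(x_0,x_1,\dots,x_{330})$ over the alphabet

$$\mathcal A=\Omega\times\{-10,\dots,10\}^{330}.$$

A *budget* assigns to each cell $C$ an element of $\Omega$ and $330$ integers of absolute value at most $10\sqrt{|C|}$. A signal *meets* the budget if these are its sums over the cells. By Lemma A.1, a signal that meets a budget on a connected graph is primitive.

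Budgets always exist. So Theorem 6.1 follows from Lemma A.4 and the next statement.

**Proposition E.1.** *For each parameter set, the partitioned graphs with these parameters can be ordered so that every one of them has, for every budget, a guarding signal over $\mathcal A$ that meets the budget.*

We use lexicographic induction on $n$, then on $n$ minus the number of cells, and then on the number of edges. For $n=1$, the budget is itself the signal. Let $n\ge2$. When the parameters are reduced, we place all disconnected graphs before all connected ones.

### E.1 Case 1: The parameters are not reduced

Order the graphs by their reduced graphs, which have the same cells and fewer edges. Use the inductive signal for $\operatorname{red}\Gamma$. It guards $\Gamma$ by Lemma A.2.

### E.2 Case 2: The graph is reduced and disconnected

Let $\mathcal K$ consist of the components of all disconnected graphs with these parameters. Order $\mathcal K$ by the convention and the induction hypothesis. Order the disconnected graphs by $\Phi$, breaking ties arbitrarily.

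Using Section D.1, split the budget of each cell among the components that meet it. Use the inductive signal on each component. A matching graph that is connected comes later by definition. A matching graph that is disconnected is at least $\Gamma$ by Lemma A.3.

### E.3 Case 3: The graph is reduced and connected

**The order.** In the notation of Section D.2, define the *score* of $\Gamma$ as

$$\big(-j,\ -\operatorname{index}(C),\ h,\ e,\ \dim W\big).$$

Here $\operatorname{index}(C)$ is the position of the label of $C$. The entry $e$ is $0$, $(|\theta|,\theta)$ or $-\theta$ in the split, dense or sparse type, respectively. The parameters and the first three entries determine the type, so scores can be compared lexicographically.

The $W$-refinements have more cells, so they are already ordered. Let $\Gamma^+$ be the largest one. Order the connected graphs by score and then by $\Gamma^+$. This is a linear order, and it does not depend on the budget.

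**The signal.** We split the given budget into a budget for $\Gamma^+$. Split each element of $\Omega$ among the new cells as in Section D.1. In the split type, first divide the element for $C$ among $X_1,\dots,X_r$ and the rest of $C$, if any, so that each $X_i$ has its total in $\Omega$.

Split the integers by Lemma D.1, independently for all cells and all $330$ coordinates. A test vector $w$ is constant on the cells of $\Gamma^+$, so $w^Tx_i$ is determined by the new budget.

Condition on the choices in all cells except the one supplied by Lemma D.2. Lemma D.1 then gives, independently for $i=1,\dots,330$,

$$\Pr[w^Tx_i=0]\le\min\{3/4,\ 2(7/m)^{1/4}\}.$$

Since $M^2=m^{16}$, the probability that some test vector is orthogonal to all $330$ coordinates is at most

$$M^2\big(2(7/m)^{1/4}\big)^{64}(3/4)^{266}=2^{64}\,7^{16}\,(3/4)^{266}<2^{109}\cdot2^{-110}<1.$$

Fix a splitting that avoids this event. Let $x$ be the inductive signal that guards $\Gamma^+$ and meets the new budget. It also meets the original budget, and

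$$\text{every test vector }w\text{ has }w^Tx_i\ne0\text{ for some }i\ge1.\tag{6}$$

**The signal guards $\Gamma$.** Let $P$ match $(\Gamma,x)$ with $(\hat\Gamma,\hat x)$. Since $x$ is primitive, $\hat\Gamma$ is connected. It is reduced because it has the same parameters.

The partition $P$ is also equitable for $G_j\sqcup\hat G_j$. Let $X$ be a $j$-part of $C$ of size $h$. The sum of $x_0$ over $X$ lies in $\Omega$, so Lemma A.1 gives the following fact.

> (★) If a $j$-part $X'$ of either graph shares a class with $X$, there is an integer $\rho\ge1$ with $|X'\cap Y|=\rho|X\cap Y|$ for all classes $Y$.

In particular, the cell of $\hat\Gamma$ with the label of $C$ has a $j$-part of size at least $h$. So the first three entries of the score of $\hat\Gamma$ are lexicographically at least those of $\Gamma$. If they are larger, we are done. Assume that they are equal. We show that all functions in $W$ are measurable, and that either $\hat\Gamma$ has a larger score or $TW\subseteq\hat W$.

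*Split type.* Suppose that a node of $V$ shares a class with $X_i$. By (★) and the maximality of $h$, it lies in some $X_k$, and $\rho=1$. Then $x$ has equal sums over $X_i$ and $X_k$, so $i=k$ by (6). Thus each $X_i$ is measurable.

Its transfer $\hat X_i$ has $h$ nodes. By (★), any $j$-part that meets $\hat X_i$ is contained in it and has at least $h$ nodes. So $\hat X_i$ is a $j$-part of size $h$, and $TW\subseteq\hat W$.

*Dense and sparse types.* The projection $Q$ is the product of the centering projection and a polynomial in $A$. Hence every $Qx_i$ is measurable. If $u,u'\in Z$ lie in one class, then $Q(\mathbf 1_u-\mathbf 1_{u'})$ is orthogonal to $x_i$ for all $i\ge1$. By (6) it is zero, so $w(u)=w(u')$ for all $w\in W$. Thus all functions in $W$ are measurable.

By (4), $TW$ consists of centered $\theta$-eigenvectors of $\hat A$. Therefore $\hat e\ge e$. If equality holds, then $\hat\theta=\theta$ and $TW\subseteq\hat W$.

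In every type, the last entry of the score now shows that either $\hat\Gamma$ has a larger score, or the scores are equal and $TW=\hat W$. In the latter case, Lemma A.2 matches $(\Gamma^+,x)$ with a $\hat W$-refinement $\hat\Gamma'$ of $\hat\Gamma$. Since $x$ guards $\Gamma^+$,

$$\hat\Gamma^+\succeq\hat\Gamma'\succeq\Gamma^+.$$

Hence $\hat\Gamma\succeq\Gamma$. This proves Proposition E.1 and Theorem 6.1. ∎
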